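\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\vp}{\varphi}
\newcommand{\one}{\boldsymbol{1}}

\title[Boundary stabilizability: a short proof]{A Short Proof of Boundary
Stabilizability for the Generalized Burgers--Huxley Equation with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Bag, Akram and Mohan on local
exponential stabilization of the generalized Burgers--Huxley equation with
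memory by a finite-dimensional Dirichlet feedback. The dimension, exponents,
feedback and decay rates are theirs. As in their work, the steady state and
the initial perturbation are small, finitely many normal derivatives of
eigenfunctions are assumed independent, and the eigenfunctions belong to
$H^2$, which forces the control to act on whole boundary components. The
proof rests on Green's formula, one scalar energy estimate and one product
inequality. The regularity asserted in the original statement is possible
only if the initial datum satisfies the feedback boundary condition, and we
prove the theorem for all such small data. For the remaining small $H^1$
data we obtain the same $L^2$ decay, and the same regularity after an
explicit initial layer is subtracted.
\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Burgers--Huxley equation, memory, boundary
feedback, exponential stabilization.

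\noindent\textbf{MSC Classification (2020).} 93D23 $\cdot$ 93D15 $\cdot$
35K58 $\cdot$ 35R09

\section{Introduction}

\subsection{Model problem}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a smooth bounded domain. Its
boundary $\Gamma$ is divided into a controlled part $\Gamma_1$ and an
insulated part $\Gamma_2$. On $Q=\Omega\times(0,\infty)$ we consider
\begin{equation}\label{model}
\left\{
\begin{aligned}
&y_t-\eta\Delta y+\beta\gamma y-\int_0^te^{-\delta(t-s)}\Delta y(s)\,ds
 =\Nc(y)+f_s(x),\\
&y=u\ \text{ on }\Gamma_1,\qquad \partial_ny=0\ \text{ on }\Gamma_2,\qquad
 y(0)=y_0,
\end{aligned}
\right.
\end{equation}
where $n$ is the outward normal and
\[
\Nc(y)=c_1y^\kappa\,\one\cdot\nabla y+c_2y^{\kappa+1}+c_3y^{2\kappa+1},
\qquad \one=(1,\dots,1).
\]
Throughout, $\eta,\delta,\beta>0$, $\gamma\ge0$ and $c_1,c_2,c_3\in\R$. The
exponent $\kappa$ is a positive integer, with $\kappa\le2$ if $d=3$. The
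generalized Burgers--Huxley equation with memory is the case
$(c_1,c_2,c_3)=(-a,\beta(1+\gamma),-\beta)$. The aim is to choose the
control $u$ so that $y$ converges exponentially to a steady state, that is,
to a solution $y_\infty\in H^2(\Omega)$ of
\begin{equation}\label{steady}
-(\eta+\delta^{-1})\Delta y_\infty+\beta\gamma y_\infty=\Nc(y_\infty)+f_s,
\qquad y_\infty|_{\Gamma_1}=0,\qquad \partial_ny_\infty|_{\Gamma_2}=0.
\end{equation}

\subsection{State of the art}
Boundary stabilization of parabolic equations by separating finitely many
modes from the rest goes back to Triggiani \cite{T}. Expansions of the
closed-loop solutions were studied by Lasiecka and Triggiani \cite{LT}.
Barbu \cite{B} found an explicit feedback for the case in which the normal
derivatives of the unstable eigenfunctions are independent. Munteanu carried
it over to heat equations with memory \cite{M15}, and later modified it so
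as to dispense with independence \cite{M17}. For the linear heat equation
without memory, $H^2$ decay under the latter feedback is proved in
\cite{O}. Burgers and Burgers--Huxley equations with memory are stabilized
by interior controls in \cite{AM,ABM}.

Bag, Akram and Mohan \cite[Theorem 5.1]{BAM} apply a feedback of Barbu's
type to \eqref{model}, and we know of no other proof of their theorem. They
first treat prescribed boundary data by a parabolic lifting and a Galerkin
scheme, including an $L^{2(\kappa+1)}$ estimate based on a nonlinear
Gronwall inequality. They then study the feedback through an elliptic
lifting and the stability theory of Volterra equations. Finally, they
estimate the nonlinear terms one at a time and apply the contraction
principle.

\subsection{Contribution and methodology}
We keep the final contraction and replace the steps that precede it by three
observations. No result of \cite{BAM} is used.
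\begin{enumerate}
\item By Green's formula, the feedback acts on each of the first $N$ Fourier
coefficients of the state by raising its eigenvalue. After a suitably
normalized lifting, all modes, controlled or not, obey the same kind of
scalar equation.
\item One energy identity for that equation gives existence, uniqueness,
regularity and decay for the linear closed loop.
\item The derivative $\Nc'(y)v$ is controlled by the $H^1$ norm of
$y^\kappa v$. One use of H\"older's inequality bounds this norm, and also
yields the $L^{2(\kappa+1)}(0,\infty;L^{6(\kappa+1)})$ estimate.
\end{enumerate}
Several ingredients are borrowed. The feedback comes from \cite{B,M15,BAM}.
Writing the low-mode equations for the state itself is familiar from
\cite{M17,O}. The use of the memory integral as a second unknown appears in
\cite{AM,ABM}, and the solution space and the H\"older exponents appear in
\cite{ABM,BAM}. Our contribution is the shorter argument, together with the
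following correction.

The statement in \cite{BAM} gives a solution in a space
$\D\subset L^\infty(0,\infty;H^1)\cap H^1(0,\infty;L^2)$ for every small
initial perturbation in $H^1$. This cannot hold as written, because the
initial value of such a solution inherits the feedback boundary condition.
(A compatibility condition of this kind is imposed in \cite{O}.)
Theorem~\ref{main}(a) proves the statement for exactly those data for which
it can be true. Theorem~\ref{main}(b) covers all small $H^1$ data, with the
same decay estimate and an explicit initial layer. Only part (b) needs
standard $L^p$ theory of the heat semigroup.

\subsection{Organization of paper}
Section~\ref{sec2} defines the feedback and the function spaces.
Section~\ref{sec3} treats a single mode, Section~\ref{sec4} the linear
closed loop, and Section~\ref{sec5} the nonlinear problem.

\section{Notations and Preliminaries}\label{sec2}
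We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of
$L^2=L^2(\Omega)$. Constants $C$ may depend on the domain and on the fixed
parameters of the equation and the feedback. They never depend on the data,
on time or on the index of a mode.

We take $\Gamma_1$ to be a nonempty union of components of $\Gamma$, and
$\Gamma_2=\Gamma\setminus\Gamma_1$. By Remark~\ref{geometry}, this is the
setting of \cite{BAM}. The operator $A=-\Delta$ with domain
\[
D(A)=\{v\in H^2:\ v|_{\Gamma_1}=0,\ \partial_nv|_{\Gamma_2}=0\}
\]
is self-adjoint. It has an orthonormal basis of eigenfunctions
$\vp_j\in C^\infty(\overline\Omega)$, with eigenvalues
$0<\lambda_1\le\lambda_2\le\cdots\to\infty$. Put
$V=\{v\in H^1:v|_{\Gamma_1}=0\}$. By Poincar\'e's inequality and elliptic
regularity,
\begin{equation}\label{norms}
\|v\|_{H^1}^2\simeq\sum_j\lambda_j(v,\vp_j)^2\ \text{ on }V,\qquad
\|v\|_{H^2}^2\simeq\sum_j\lambda_j^2(v,\vp_j)^2\ \text{ on }D(A).
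\end{equation}

Fix $\omega>0$, $k>0$ and an integer $N\ge1$ with
$\eta\lambda_{N+1}>\omega$. As in \cite{BAM}, assume:
\begin{itemize}
\item[(\textbf{A1})] $\partial_n\vp_1,\dots,\partial_n\vp_N$ are linearly
independent in $L^2(\Gamma_1)$.
\end{itemize}
Let $\Phi_1,\dots,\Phi_N$ be the dual basis of their span, so that
$\int_{\Gamma_1}\Phi_i\,\partial_n\vp_j=\delta_{ij}$. The feedback of
\cite{BAM} and the associated threshold are
\[
Gv=\lambda_1\sum_{j=1}^N\mu_j(v,\vp_j)\Phi_j,\qquad
\mu_j=\frac{k+\eta\lambda_j}{k+\eta(\lambda_j-\lambda_1)},\qquad
\omega_0=2\eta\lambda_1+\beta\gamma
+\frac{\eta^2\lambda_1^2}{k+\eta(\lambda_N-\lambda_1)}.
\]
We assume from now on that $\omega<\omega_0$. A function $v\in H^1$ is
called \emph{compatible} if $v|_{\Gamma_1}=Gv$. The closed-loop boundary
conditions define a closed subspace of $H^2$,
\[
W=\{v\in H^2:\ v|_{\Gamma_1}=Gv,\ \partial_nv|_{\Gamma_2}=0\}.
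\]

We use the spaces
\begin{align*}
\D&=L^\infty(0,\infty;H^1)\cap L^2(0,\infty;H^2)\cap H^1(0,\infty;L^2)
\cap L^{2(\kappa+1)}(0,\infty;L^{6(\kappa+1)}),\\
X&=L^\infty(0,\infty;L^{3\kappa})\cap L^2(0,\infty;W^{1,6}),
\end{align*}
each with the sum of the indicated norms. The closed ball of radius $\rho$
about $0$ in $\D$ is $\D_\rho$. The restrictions on $d$ and $\kappa$ give the
embeddings $H^1\subset L^{3\kappa}\cap L^6$ and
$H^2\subset W^{1,6}\subset L^\infty$.

The product rule and H\"older's inequality with
$\frac12=\frac13+\frac16$ give, for $y,v\in W^{1,6}$,
\begin{equation}\label{product}
\|y^\kappa v\|_{H^1}\le C\|y\|_{L^{3\kappa}}^{\kappa-1}
\big(\|y\|_{L^{3\kappa}}\|v\|_{W^{1,6}}
+\|y\|_{W^{1,6}}\|v\|_{L^{3\kappa}}\big).
\end{equation}
Taking $y=v$ and using $H^1\subset L^6$, we get
$\|v\|_{L^{6(\kappa+1)}}^{\kappa+1}\le
C\|v\|_{L^{3\kappa}}^\kappa\|v\|_{W^{1,6}}$. Squaring and integrating in
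time yields
\begin{equation}\label{redundant}
\|v\|_{L^{2(\kappa+1)}(0,\infty;L^{6(\kappa+1)})}\le C\|v\|_X
\le C\big(\|v\|_{L^\infty(0,\infty;H^1)}+\|v\|_{L^2(0,\infty;H^2)}\big).
\end{equation}
Thus $\D\subset X$, and the fourth norm in $\D$ needs no separate estimate.

\section{Well-posedness and Regularity of a Single Mode}\label{sec3}
Fix $\sigma>0$. Set $K(t)=e^{-\sigma t}$, $b=\beta\gamma-\omega$, and
\[
\nu_j=\lambda_j+\lambda_1\mu_j\quad(j\le N),\qquad
\nu_j=\lambda_j\quad(j>N).
\]
For $j\le N$,
\[
\eta\nu_j+b=\eta\lambda_j+\eta\lambda_1
+\frac{\eta^2\lambda_1^2}{k+\eta(\lambda_j-\lambda_1)}+\beta\gamma-\omega
\ge\omega_0-\omega>0.
\]
For $j>N$ we have $\eta\nu_j+b\ge\eta\lambda_{N+1}-\omega>0$. Since
$\nu_j\to\infty$, there is $c>0$ such that
\begin{equation}\label{gap}
c\,\nu_j\le\eta\nu_j+b\le c^{-1}\nu_j\qquad\text{for all }j\ge1.
\end{equation}
With $(K*x)(t)=\int_0^tK(t-s)x(s)\,ds$, define
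\[
\ell_jx=x'+(\eta\nu_j+b)x+\nu_j\,K*x .
\]

\begin{Lemma}\label{mode}
For $g\in L^2(0,\infty)$ and $x_0\in\R$, the problem $\ell_jx=g$,
$x(0)=x_0$, has exactly one locally absolutely continuous solution, and
\[
\nu_j\sup_{t\ge0}x(t)^2+\int_0^\infty\big(\nu_j^2x^2+(x')^2\big)\,dt
\le C\Big(\nu_jx_0^2+\int_0^\infty g^2\,dt\Big).
\]
\end{Lemma}

\begin{proof}
The function $m=K*x$ is characterized by $m'=x-\sigma m$ and $m(0)=0$. The
problem is therefore a linear system of two ordinary differential equations,
and has a unique solution. Multiply $\ell_jx=g$ by $2\nu_jx$ and use
$2xm=(m^2)'+2\sigma m^2\ge(m^2)'$. By \eqref{gap},
\[
\frac{d}{dt}\big(\nu_jx^2+\nu_j^2m^2\big)+2c\,\nu_j^2x^2
\le2\nu_jgx\le c\,\nu_j^2x^2+c^{-1}g^2 .
\]
Integration gives the two bounds on $x$. The bound on $x'$ then follows from
the equation, since $\|m\|_{L^2(0,\infty)}\le\sigma^{-1}\|x\|_{L^2(0,\infty)}$.
\end{proof}

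\section{Stabilization of the Linear System}\label{sec4}
The operator
\[
\Lc w=w_t-\eta\Delta w+bw-K*\Delta w
\]
is bounded from $\D$ to $L^2(Q)$. We consider the linear closed loop
\begin{equation}\label{linear}
\Lc w=f\ \text{ a.e. in }Q,\qquad w(t)\in W\ \text{ for a.e. }t>0,\qquad
w(0)=w_0 .
\end{equation}
For $v\in W$ and $j\le N$, Green's formula gives
\[
(-\Delta v,\vp_j)=\lambda_j(v,\vp_j)+\int_{\Gamma_1}(Gv)\,\partial_n\vp_j
=\nu_j(v,\vp_j).
\]
The same equalities hold for $j>N$ if $Gv=0$. Hence, for $w\in\D$ with
$w(t)\in W$ a.e.,
\begin{equation}\label{green}
(\Lc w,\vp_j)=\ell_j\big[(w,\vp_j)\big]\qquad
\text{for }j\le N,\text{ and for all }j\text{ if }Gw=0 .
\end{equation}

For $j\le N$, extend $\lambda_1\mu_j\Phi_j$ from $\Gamma_1$ to a function
$\psi_j\in C^\infty(\overline\Omega)$ with $\partial_n\psi_j=0$ on
$\Gamma_2$. Adding a combination of $\vp_1,\dots,\vp_N$ preserves these
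boundary data, so we may arrange that
\[
(\psi_j,\vp_i)=\delta_{ij}\qquad(i,j\le N).
\]
Then $G\psi_j=\lambda_1\mu_j\Phi_j$, and so $\psi_j\in W$. Also $\vp_j\in W$
for $j>N$, because $G\vp_j=0$. Put
\[
Pv=\sum_{j\le N}(v,\vp_j)\psi_j\in W .
\]
The function $v-Pv$ is orthogonal to $\vp_1,\dots,\vp_N$. Since
$Pv|_{\Gamma_1}=Gv$, it belongs to $V$ when $v$ is compatible.

\begin{Theorem}\label{lin}
Assume $(\mathbf{A1})$ and $0<\omega<\omega_0$. For $f\in L^2(Q)$ and
compatible $w_0\in H^1$, problem \eqref{linear} has exactly one solution in
$\D$, and
\[
\|w\|_\D\le C\big(\|w_0\|_{H^1}+\|f\|_{L^2(Q)}\big).
\]
\end{Theorem}

\begin{proof}
Let $R=\|w_0\|_{H^1}+\|f\|_{L^2(Q)}$. For $j\le N$, solve
$\ell_jx_j=(f,\vp_j)$ with $x_j(0)=(w_0,\vp_j)$, and set
$p=\sum_{j\le N}x_j\psi_j$. Then $p(t)\in W$, $p(0)=Pw_0$ and
$(p,\vp_j)=x_j$ for $j\le N$. Lemma~\ref{mode} and \eqref{redundant} give
$\|p\|_\D\le CR$. The remainders
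\[
g=f-\Lc p\in L^2(Q),\qquad z_0=w_0-Pw_0\in V
\]
have norms at most $CR$. Both are orthogonal to $\vp_1,\dots,\vp_N$; for $g$
this is \eqref{green}.

For $j>N$, solve $\ell_jx_j=(g,\vp_j)$ with $x_j(0)=(z_0,\vp_j)$. Summing the
estimates of Lemma~\ref{mode} gives
\[
\sum_{j>N}\Big[\lambda_j\sup_{t\ge0}x_j^2
+\int_0^\infty\big(\lambda_j^2x_j^2+(x_j')^2\big)\,dt\Big]\le CR^2 .
\]
By \eqref{norms} and \eqref{redundant}, the series $z=\sum_{j>N}x_j\vp_j$
converges in $\D$, and $\|z\|_\D\le CR$. It satisfies $\Lc z=g$, $z(0)=z_0$
and $z(t)\in W$ a.e. Thus $w=p+z$ solves \eqref{linear}.

For uniqueness, let $w\in\D$ be a solution with zero data. By \eqref{green}
and Lemma~\ref{mode}, its first $N$ coefficients vanish. Then $Gw=0$, and the
same argument shows that all the other coefficients vanish.
\end{proof}

\section{Stabilization of the Nonlinear System}\label{sec5}
Let $\omega<\delta$ and $w=e^{\omega t}(y-y_\infty)$. Subtract \eqref{steady}
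from \eqref{model}, and take $u=G(y-y_\infty)$. With $\sigma=\delta-\omega$,
the result is
\begin{equation}\label{nonlinear}
\Lc w=F(w)\ \text{ a.e. in }Q,\qquad w(t)\in W\ \text{ for a.e. }t>0,\qquad
w(0)=w_0,
\end{equation}
where $w_0=y_0-y_\infty$ and
\[
F(w)=e^{\omega t}\big[\Nc(y_\infty+e^{-\omega t}w)-\Nc(y_\infty)\big]
-\delta^{-1}e^{-(\delta-\omega)t}\Delta y_\infty .
\]
The shifted system printed in \cite[Section 5]{BAM} has $\sigma=\delta$ and
the opposite sign in front of $\Nc$. We allow every $\sigma>0$ and all real
$c_1,c_2,c_3$, so both versions are covered.

\begin{Theorem}\label{main}
In the setting of Section~\ref{sec2}, assume $(\mathbf{A1})$,
$0<\omega<\min\{\delta,\omega_0\}$ and $\sigma>0$. There are
$\rho_0,M,M_1>0$ such that the following holds whenever $0<\rho\le\rho_0$,
$\|w_0\|_{H^1}\le M\rho$ and $\|y_\infty\|_{H^2}\le M\rho$.
\begin{itemize}
\item[(a)] If $w_0$ is compatible, then \eqref{nonlinear} has exactly one
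solution in $\D_\rho$. If it is not, there is no solution in $\D$.
\item[(b)] Whether or not $w_0$ is compatible, \eqref{nonlinear} has exactly
one solution in $h+\D_\rho$, where $h(t)=e^{-\eta tA}(w_0-Pw_0)$.
\end{itemize}
These solutions satisfy
\begin{equation}\label{bound}
\|w(t)\|\le M_1\big(\|w_0\|_{H^1}+\|y_\infty\|_{H^2}\big)
\qquad\text{for all }t\ge0 .
\end{equation}
\end{Theorem}

In particular, if $y_\infty$ solves \eqref{steady} and $\sigma=\delta-\omega$,
then $y=y_\infty+e^{-\omega t}w$ solves \eqref{model} with
$u=G(y-y_\infty)$, and
\[
\|y(t)-y_\infty\|\le M_1e^{-\omega t}
\big(\|y_0-y_\infty\|_{H^1}+\|y_\infty\|_{H^2}\big).
\]
Incompatible data can be arbitrarily small: every nonzero multiple of $\vp_1$
is one. The proof of the theorem needs one estimate for $F$.

\begin{Lemma}\label{lip}
We have $\|F(0)\|_{L^2(Q)}\le C\|y_\infty\|_{H^2}$. If $\|y_\infty\|_{H^2}$,
$\|w_1\|_X$ and $\|w_2\|_X$ are at most $r\le1$, then
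\[
\|F(w_1)-F(w_2)\|_{L^2(Q)}\le Cr\|w_1-w_2\|_X .
\]
\end{Lemma}

\begin{proof}
The first claim holds because $\omega<\delta$. For the second, put
$v=w_1-w_2$ and $y_\theta=y_\infty+e^{-\omega t}(w_2+\theta v)$ for
$0\le\theta\le1$. The exponential factors cancel, and
$F(w_1)-F(w_2)=\int_0^1\Nc'(y_\theta)v\,d\theta$, where
\[
\Nc'(y)v=c_1\one\cdot\nabla(y^\kappa v)
+\big[(\kappa+1)c_2+(2\kappa+1)c_3\,y^\kappa\big]\,y^\kappa v .
\]
For a.e. $t$ we have $\|y_\theta\|_{L^{3\kappa}}\le Cr$. For $y=y_\theta$ the
bracket is therefore bounded in $L^3$. Using $H^1\subset L^6$ and then
\eqref{product}, we obtain
\begin{align*}
\|\Nc'(y_\theta)v\|\le C\|y_\theta^\kappa v\|_{H^1}
&\le Cr\|v\|_{W^{1,6}}+C\|y_\theta\|_{W^{1,6}}\|v\|_{L^{3\kappa}}\\
&\le Cr\|v\|_{W^{1,6}}
+C\big(\|w_1\|_{W^{1,6}}+\|w_2\|_{W^{1,6}}\big)\|v\|_{L^{3\kappa}} .
\end{align*}
The last step uses
$\|y_\infty\|_{W^{1,6}}\|v\|_{L^{3\kappa}}\le Cr\|v\|_{W^{1,6}}$. Now take the
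$L^2$ norm in time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Let $w_0$ be compatible, let $M\le1$, and put
$\varepsilon=\|w_0\|_{H^1}+\|y_\infty\|_{H^2}\le2M\rho$. For $\xi\in\D_\rho$,
let $T\xi$ be the solution of \eqref{linear} with $f=F(\xi)$. If $\rho_0$ is
small, Lemma~\ref{lip} applies with $r=C\rho$. Together with
Theorem~\ref{lin}, it gives
\begin{equation}\label{contract}
\|T0\|_\D\le C_*\varepsilon,\qquad
\|T\xi_1-T\xi_2\|_\D\le C_*\rho\,\|\xi_1-\xi_2\|_\D ,
\end{equation}
with $C_*$ independent of $\rho$ and $M$. Decrease $\rho_0$ and $M$ so that
$C_*\rho_0\le\frac12$ and $C_*M\le\frac14$. Then
$\|T\xi\|_\D\le C_*\varepsilon+\frac12\|\xi\|_\D\le\rho$, and $T$ is a
contraction of $\D_\rho$. Its fixed point $w$ is the unique solution in
$\D_\rho$, and $\|w\|_\D\le2C_*\varepsilon$. This implies \eqref{bound}, since
$w\in C([0,\infty);L^2)$.

Conversely, let $w\in\D$ be a solution. Choose $t_i\downarrow0$ such that
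$w(t_i)$ lies in $W$ and is bounded in $H^1$. Then $w(t_i)\to w_0$ in $L^2$,
hence weakly in $H^1$. The compatible functions form a closed subspace of
$H^1$, so $w_0$ is compatible.
\end{proof}

For part (b) we estimate the layer $h$. The semigroup $S(t)=e^{-\eta tA}$
is a contraction in every $L^q$, by the maximum principle. We also use two
classical facts.
\begin{itemize}
\item[(i)] The realization $A_6$ of $A$ in $L^6$ is invertible, and $-A_6$
generates a bounded analytic semigroup. Moreover,
$D(A_6^{1/2})\subset W^{1,6}$, and for $0\le s<1/6$ the domain
$D(A_6^{s/2})$ is the Bessel potential space $H^{s,6}(\Omega)$. See
\cite{S71,S72}, and \cite{A} for Dirichlet and Neumann conditions on
different components.
\item[(ii)] The real interpolation space $(L^2,H^{8/7})_{7/8,2}$ is $H^1$
\cite[Section 4.3.1]{Tr}. That is,
\[
\int_0^\infty\tau^{-7/4}E(\tau,v)^2\,\frac{d\tau}{\tau}\simeq\|v\|_{H^1}^2,
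\qquad
E(\tau,v)=\inf_{v=v_0+v_1}\big(\|v_0\|+\tau\|v_1\|_{H^{8/7}}\big).
\]
\end{itemize}

\begin{Lemma}\label{layer}
For $w_0\in H^1$, the function $h$ is continuous on $[0,\infty)$ with values
in $L^2$, lies in $W$ for $t>0$, and satisfies
\[
\sup_{t\ge0}\|h(t)\|+\|\Lc h\|_{L^2(Q)}+\|h\|_X\le C\|w_0\|_{H^1}.
\]
The memory integral in $\Lc h$ is understood as an improper integral at $0$.
\end{Lemma}

\begin{proof}
Put $v=w_0-Pw_0$, so that $\|v\|_{H^1}\le C\|w_0\|_{H^1}$. For $t>0$, the
function $h(t)=S(t)v$ is in $D(A)$ and is orthogonal to $\vp_1,\dots,\vp_N$.
It therefore lies in $W$. Since $h_t=\eta\Delta h$, integration by parts in
time gives
\[
\Lc h=bh-\eta^{-1}\big(h-Kv-\sigma K*h\big).
\]
With $\|h(t)\|\le e^{-\eta\lambda_1t}\|v\|$, this bounds the first two terms.
Also $\|h(t)\|_{L^{3\kappa}}\le\|v\|_{L^{3\kappa}}\le C\|v\|_{H^1}$.

It remains to estimate $h$ in $L^2(0,\infty;W^{1,6})$. The spectral theorem
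and $H^2\subset W^{1,6}$ give the first of the bounds
\[
\|S(t)v_0\|_{W^{1,6}}\le Ct^{-1}\|v_0\|,\qquad
\|S(t)v_1\|_{W^{1,6}}\le Ct^{-3/7}\|v_1\|_{H^{8/7}} .
\]
The second follows from (i) with $s=1/7$ and the Sobolev embedding
$H^{8/7}\subset H^{1/7,6}$. Hence
$\|h(t)\|_{W^{1,6}}\le Ct^{-1}E(t^{4/7},v)$. Substituting $\tau=t^{4/7}$ and
using (ii), we get $\int_0^\infty\|h\|_{W^{1,6}}^2\,dt\le C\|v\|_{H^1}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
A function $w=h+z$ with $z\in\D$ solves \eqref{nonlinear} if and only if $z$
solves \eqref{linear} with source $F(h+z)-\Lc h$ and initial value $Pw_0$.
This initial value is compatible. For $\xi\in\D_\rho$, let $T\xi$ be the
solution with source $F(h+\xi)-\Lc h$. By Lemma~\ref{layer},
$\|h+\xi\|_X\le C\rho$. Lemma~\ref{lip} therefore applies, and
$\|F(h)-\Lc h\|_{L^2(Q)}\le C\varepsilon$. By Theorem~\ref{lin},
\eqref{contract} holds again, possibly with a larger $C_*$. After decreasing
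$\rho_0$ and $M$ as before, we obtain a unique fixed point $z\in\D_\rho$,
with $\|z\|_\D\le2C_*\varepsilon$. Adding the bound on $\|h(t)\|$ gives
\eqref{bound}.
\end{proof}

\section{Comments and Conclusion}
The particular gains $\mu_j$ enter the proof only through \eqref{gap}, and
the steady-state equation is used only to pass from \eqref{model} to
\eqref{nonlinear}. For compatible data the bound in $\D$ gives decay at rate
$\omega$ in $H^1$ as well. The condition $\omega<\delta$ is used both for
$F(0)$ and for the positivity of $\sigma=\delta-\omega$. We therefore make no
claim about faster rates for \eqref{model}, even when $y_\infty=0$.

\begin{Remark}\label{geometry}
Our description of $\Gamma_1$ adds nothing to the standing hypothesis
\cite[(2.1)]{BAM}, which says that the mixed problem has a basis of
eigenfunctions in $H^2$ and that $\lambda_1>0$. Under that hypothesis
$\Gamma_1$ has positive measure, and $\vp_1$ minimizes the Rayleigh quotient
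on $V$. So $\vp_1$ may be taken positive, and it is then superharmonic.
Hopf's lemma gives $\vp_1\ge c_0\operatorname{dist}(\cdot,\Gamma)$ for some
$c_0>0$. Thus $-\partial_n\vp_1\ge c_0$ a.e. on $\Gamma_1$, while
$\partial_n\vp_1=0$ on $\Gamma_2$. The indicator function of $\Gamma_1$
equals $\min\{1,-\partial_n\vp_1/c_0\}$, and so belongs to
$H^{1/2}(\Gamma)$. An integer-valued $H^{1/2}$ function is a.e. constant on
each component \cite{Br}. Hence, up to a null set, $\Gamma_1$ is a union of
components of $\Gamma$.
\end{Remark}

\end{document}
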